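\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\cA}{\mathcal{A}}

\title{A Consistent and Optimal Parallel Swap Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parallel swap test writes estimates of $N$ inner products into a register, in superposition over their index. It is the basic step of Shao's quantum model of the multilayer perceptron, where it is treated as a query to a fixed table at the price of $O(1/\epsilon)$ state preparations. Phase estimation does not provide such a table, and the usual repairs need a promise on the input or a polynomial overhead. In this paper we avoid both. Any quantum algorithm that makes $q$ queries can be run, with total error $\delta$, on a single random table all of whose entries are $\epsilon$-accurate, using
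\[
O\Big(\frac{n+\log(n+1)\log(1/\delta)}{\epsilon}\Big),\qquad n=\min\{q,N\},
\]
state preparations. The price per query is therefore $O(1/\epsilon)$, with no logarithmic factor, even when the total error is $e^{-q/\log(q+1)}$. We prove a matching lower bound in all four parameters, which already holds for the task of writing down $n$ estimates. Finally, we apply the result to the multilayer perceptron and to the Hopfield network.
\end{abstract}

\section{Introduction}

A neuron in an artificial neural network computes an inner product and applies an activation function to it. When the two vectors are available as quantum states, the swap test \cite{bcww} combined with amplitude estimation \cite{bhmt} finds the inner product to precision $\epsilon$ from $O(1/\epsilon)$ state preparations, whatever the dimension. Many quantum learning algorithms are built on this fact \cite{allcock,shao,wiebe}. They need a large number of estimates, and they often need them in superposition.

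In \cite[Theorem 1]{shao}, Shao stated the following \emph{parallel swap test}. For states $\ket{u_j},\ket{v_j}$ with preparation time $T_{\rm in}$ and arbitrary functions $f_j$, time $O(T_{\rm in}/\epsilon)$ suffices to produce
\begin{equation}\label{eq:shao}
\frac1{\sqrt N}\sum_{j=0}^{N-1}\ket j\ket{f_j(s_j)},\qquad |s_j-\ip{u_j}{v_j}|\le\epsilon .
\end{equation}
The applications in \cite{shao} use the values $s_j$ and later erase them, as one would with entries of a stored table. There are two difficulties. First, phase estimation sometimes gives a wrong answer. Second, it gives a superposition of several acceptable answers, so after the answer has been copied the workspace cannot be cleaned, and a second call need not agree with the first.

The standard response to the first difficulty is to take a median \cite{allcock,wiebe}. For $q$ estimates with total failure probability $\delta$ this costs $O(q\log(q/\delta)/\epsilon)$ preparations. Mande and de Wolf \cite{mande} showed that the corresponding bound for a single phase is optimal. When every subroutine has a unique correct answer, the factor $\log q$ can be removed at constant error. This was shown by Buhrman et al.\ \cite{bnrw} for reading all the answers, and holds in general through the purifiers of Belovs, Jeffery and Yolcu \cite{bj,bjy}. Their transducers have since given optimal algorithms for particular problems, such as ground-state preparation \cite{jsww}. Purifiers need one answer to dominate the others, which is not the case for an estimate of a real number.

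For the second difficulty, Rall \cite{rall} obtained a clean estimate under a \emph{rounding promise}, which says that no value lies near a rounding boundary. Ambainis \cite{ambainis-vt} and Ta-Shma \cite{tashma} shift the boundaries at random instead. This needs no promise, but the cost is polynomial in the inverse failure probability, so using it inside a $q$-query algorithm costs a factor polynomial in $q/\delta$. One can also redesign each outer algorithm so that it tolerates inconsistent answers, as Gao, Ji and Wang \cite{gjw} did for finding $k$ minima. Polynomial transformations of amplitudes \cite{guo,rattew} avoid estimation for smooth activation functions, but they do not produce the digits in \eqref{eq:shao}.

In this paper we deal with both difficulties at once, for every outer algorithm and every input. We show that $q\le N$ queries to one $\epsilon$-accurate table can be simulated with total error $\delta$ from
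\begin{equation}\label{eq:rate}
\Theta\Big(\frac{q+\log(q+1)\log(1/\delta)}{\epsilon}\Big)
\end{equation}
state preparations, and not from fewer. The queries may be adaptive and in superposition, and the table may be exponentially large. For growing $q$, this is less than the median method spends on $q$ unrelated classical estimates. To our knowledge the rate \eqref{eq:rate} is new even for that simpler task.

Several of our tools are borrowed. Consistency comes from Zhandry's compressed oracle \cite{zhandry}, which was extended to non-uniform distributions in \cite{cmsz}; we apply it to the randomness of phase estimation. Tapered phase estimation is well known (see \cite{patel}), and building a taper from products of sinc functions goes back to Ingham \cite{ingham}. Starting a computation at a superposition of times is the idea behind the conversion of Las Vegas algorithms and transducers into circuits \cite{bjy,by}. A high-precision conversion, with a multiplicative factor $\log(1/\delta)$, is given by An et al.\ \cite{an}. Our contribution is a taper whose running time has the best possible exponential tail, a proof that such tails add up as they would for independent random variables even under coherent queries, and a lower bound showing that the factor $\log(q+1)$ is necessary.

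The paper is arranged as follows. Section \ref{sec:swap} reviews the swap test and states the main theorem. Section \ref{sec:pointer} constructs the taper. Section \ref{sec:sim} gives the simulation and proves the main theorem. Section \ref{sec:lower} proves the lower bound, and section \ref{sec:app} contains the applications.

\medskip
{\bf Notation.} The norm $\|\cdot\|$ is the Euclidean norm or the operator norm. The letter $C$ denotes an absolute constant, which may change from line to line. The distance between two channels is half of their diamond distance. Circuits may use arbitrary one- and two-qubit gates.

\section{Swap test in parallel}\label{sec:swap}

Let $U_j,U_j'$ be unitaries on $d$ qubits with $U_j\ket0=\ket{u_j}$ and $U_j'\ket0=\ket{v_j}$. As in \cite{shao}, the states can be prepared under the control of the index. That is, we are given
\[
U=\sum_{j=0}^{N-1}\proj j\otimes\big(\proj0\otimes U_j+\proj1\otimes U_j'\big).
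\]
A \emph{call} is one use of $U$ or $U^\dagger$, possibly controlled. It takes time $T_{\rm in}$ in the notation of \cite{shao}.

Conjugating the $j$-th block of $U$ by a Hadamard gate on its first qubit gives a unitary $\widehat U_j$ with
\[
\widehat U_j\ket0=\frac1{\sqrt2}\big(\ket+\ket{u_j}+\ket-\ket{v_j}\big).
\]
Let $Z=\proj0-\proj1$ act on that qubit, and put
\[
G_j=(2\proj0-I)\,\widehat U_j^\dagger Z\widehat U_j,\qquad G=\sum_j\proj j\otimes G_j .
\]
A controlled $G^{\pm1}$ costs two calls. Write $\operatorname{Re}\ip{u_j}{v_j}=\cos\theta_j$. Since $\bra0\widehat U_j^\dagger Z\widehat U_j\ket0=\cos\theta_j$, we have
\begin{equation}\label{eq:eig}
(G_j+G_j^\dagger)\ket0=2\cos\theta_j\ket0 .
\end{equation}
So $\ket0$ lies in the span of the eigenvectors of $G_j$ with eigenvalues $e^{\pm\ii\theta_j}$. The usual swap test applies phase estimation to $G_j$.

\begin{remark}\label{rem:cont}
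The numbers $s_j$ in \eqref{eq:shao} cannot be determined by the input alone. This continuity obstruction is known \cite{rall}. Take $N=1$, $f_0(s)=s$ and $\epsilon<1$, and move the inner product continuously from $-1$ to $1$. The output probabilities of a circuit vary continuously. If some value of $s$ had probability greater than $1/2$ at every point of the path, this value would be locally constant, hence constant. It could not be accurate at both ends. We therefore let the table be random, and require that \emph{all queries see the same table}.
\end{remark}

A \emph{table} is a list $s=(s_0,\ldots,s_{N-1})$ of numbers with finitely many binary digits. It is \emph{$\epsilon$-accurate} if $|s_j-\ip{u_j}{v_j}|\le\epsilon$ for every $j$. Given functions $f_j$ with values in bit strings, its oracle is
\[
O_s\ket j\ket y=\ket j\ket{y\oplus f_j(s_j)} .
\]
A \emph{$q$-query algorithm} $\cA$ consists of $q$ applications of this oracle separated by fixed unitaries, with measurements deferred to the end. We write $\cA_s$ for the channel that it implements on the table $s$.

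\begin{theorem}[Consistent Parallel Swap Test]\label{thm:main}
Let $q\ge1$, $0<\epsilon\le1$, $0<\delta\le1/3$ and $n=\min\{q,N\}$. For every $U$ there is a probability distribution $\mu$ on $\epsilon$-accurate tables, with independent entries, such that the following holds. For all functions $f_j$ and every $q$-query algorithm $\cA$, there is a circuit that makes
\begin{equation}\label{eq:main}
O\Big(\frac{n+\log(n+1)\log(1/\delta)}{\epsilon}\Big)
\end{equation}
calls and implements a channel within distance $\delta$ of $\mathbb E_{s\sim\mu}\,\cA_s$. The other gates of the circuit do not depend on $U$. Their number is polynomial in $q$, $1/\epsilon$, $\log(1/\delta)$, $d$, $\log N$ and the circuit sizes of $\cA$ and of $(j,s_j)\mapsto f_j(s_j)$.
\end{theorem}

With $q=1$ and constant $\delta$, the theorem gives a mixture of the states \eqref{eq:shao}, up to error $\delta$, from $O(1/\epsilon)$ calls. For larger $q$, suppose that $\cA$ succeeds with probability at least $p$ on every $\epsilon$-accurate table. Then the circuit succeeds with probability at least $p-\delta$. No continuity of the $f_j$ and no robustness of $\cA$ are required.

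We make two reductions before the proof. If $N<q$, we apply the theorem to the $N$-query algorithm that reads the whole table, and then run $\cA$ on the stored copy. So it is enough to prove \eqref{eq:main} with $q$ in place of $n$. Also, $\operatorname{Im}\ip{u_j}{v_j}$ is the real part of the inner product of $\ket{u_j}$ with $-\ii\ket{v_j}$. We may treat the real and imaginary parts as separate entries, which doubles $N$ and $q$ and halves $\epsilon$. So it is enough to estimate the numbers $\cos\theta_j$.

\section{Preparation of the pointer state}\label{sec:pointer}

Phase estimation starts from a pointer state $\sum_m\alpha_m\ket m$, applies $G^m$, and reads the pointer in the Fourier basis. The branch $m$ costs $O(|m|)$ calls. We want a pointer that almost never gives a wrong answer, although most of its weight has $|m|=O(1/\epsilon)$.

Let $C_0$ be a sufficiently large absolute integer, and set
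\begin{equation}\label{eq:param}
\begin{gathered}
T=\lceil2/\epsilon\rceil,\qquad M=\lceil2\ln(q/\delta)\rceil+C_0,\qquad \nu=M/q,\\
K=2e\ln(q+1),\qquad B=\lceil K(M+\nu)\rceil .
\end{gathered}
\end{equation}
Note that $K>1$. The constants in Propositions \ref{prop:pointer}--\ref{prop:growth} will not depend on $C_0$. With $\sinc x=(\sin x)/x$, define
\[
h(\xi)=\sinc^3(\xi/6)\prod_{k=1}^M\sinc\Big(\frac{e\,\xi}{K(k+\nu)}\Big).
\]
Let $(\alpha_m)$ be the unit vector proportional to $h(m/T)$ on the range $-BT\le m<BT$. Divide the integers into blocks $J_b=\{bT,\ldots,(b+1)T-1\}$. For $-B\le b<B$, let $w_b$ be the norm of the restriction of $\alpha$ to $J_b$. The Fourier basis of the pointer is
\[
\ket{\tilde x}=\frac1{\sqrt{2BT}}\sum_{m=-BT}^{BT-1}e^{\ii mx}\ket m,\qquad x\in\frac{\pi}{BT}\{0,1,\ldots,2BT-1\}.
\]

\begin{proposition}\label{prop:pointer}
The pointer state has the following properties.
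\begin{enumerate}
\item[(1)] $\sum_bw_b\le C$.
\item[(2)] $\sum_b(1+|b|)\,e^{|b|/K}w_b\le Ce^{\nu}$.
\item[(3)] For every real $\theta$, the component of $\sum_m\alpha_me^{\ii m\theta}\ket m$ on the vectors $\ket{\tilde x}$ with $\operatorname{dist}(x-\theta,2\pi\mathbb Z)>1/T$ has norm at most $Ce^{-M}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $h$ is the characteristic function of a sum of independent centred uniform random variables. Their half-widths add up to
\[
\frac12+\frac eK\sum_{k=1}^M\frac1{k+\nu}\le\frac12+\frac eK\ln\Big(1+\frac M\nu\Big)=1 .
\]
The sum therefore has a continuous even density $\phi$ supported in $[-1,1]$. In particular $h(\xi)\ge\cos1>1/2$ for $|\xi|\le1$. The numbers $h(m/T)$ are absolutely summable, and they are the Fourier coefficients of the $2\pi$-periodization of $2\pi T\phi(Tx)$. Hence
\begin{equation}\label{eq:vanish}
\sum_{m\in\mathbb Z}h(m/T)e^{\ii mx}=0\qquad\text{if }\operatorname{dist}(x,2\pi\mathbb Z)>1/T .
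\end{equation}

The first factor of $h$ gives $|h(\xi)|\le C(1+|\xi|)^{-3}$. The $k$-th factor of the product has modulus at most $1/e$ when $k\le|\xi|/K-\nu$. For $|\xi|\ge B$ this holds for all $M$ factors. For $|\xi|\le B$ we have $|\xi|/K-\nu<M+1$, so it holds for at least $|\xi|/K-\nu-1$ of them.

For $b\in\mathbb Z$, let $\bar w_b$ be the norm of $(T^{-1/2}h(m/T))_{m\in J_b}$. It is at most the maximum of $|h|$ on $[b,b+1]$. Thus
\begin{equation}\label{eq:blocks}
\bar w_b\le\frac{C}{(1+|b|)^{3}}\times
\begin{cases}\min\{1,e^{\nu-|b|/K}\},&-B\le b<B,\\ e^{-M},&\text{otherwise.}\end{cases}
\end{equation}
Since $\bar w_0\ge1/2$, normalization multiplies these coefficients by at most $2$. So $w_b\le2\bar w_b$, and (1) and (2) follow.

Now let $x$ be as in (3). By \eqref{eq:vanish}, the sum of $h(m/T)e^{\ii m(\theta-x)}$ over the retained blocks is minus the sum over the discarded blocks. Any $T$ consecutive frequencies are orthogonal on our grid of $2BT$ points. So the vector
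\[
\Big(\frac1{\sqrt{2BT}}\sum_{m\in J_b}T^{-1/2}h(m/T)e^{\ii m(\theta-x)}\Big)_x ,
\]
taken over the whole grid, has norm $\bar w_b$. The norm in (3) is therefore at most twice the sum of $\bar w_b$ over the discarded blocks. By \eqref{eq:blocks} this is at most $Ce^{-M}$.
\end{proof}

\section{Quantum simulation of a table of inner products}\label{sec:sim}

\subsection{Simulation: making the answers consistent}

Add one more basis vector $\ket\bot$ to the pointer. A \emph{cell} consists of a pointer and the $d+1$ qubits on which $G_j$ acts. We call the state $\ket\bot\ket0$ of a cell \emph{blank}. Define
\begin{equation}\label{eq:F}
\chi_j=\ket\bot\otimes I-\sum_m\alpha_m\ket m\otimes G_j^m,\qquad F_j=I-\chi_j\chi_j^\dagger,\qquad F=\sum_j\proj j\otimes F_j .
\end{equation}
Since $\chi_j^\dagger\chi_j=2I$, the operator $F_j$ is a Hermitian unitary. It takes a blank cell to the phase estimation state
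\[
\ket{\gamma_j}=\sum_m\alpha_m\ket m\otimes G_j^m\ket0 .
\]
Let $s(x)$ be $\cos x$ rounded to a binary fraction, with error at most $\epsilon/2$.

We attach $N$ blank cells to $\cA$, together with one blank working cell, and discard all of them at the end. Each query is answered as follows.

\begin{description}
\item[Algorithm 1: Answering a query $\ket j\ket y$]
\item[Step 1] Exchange the working cell with cell $j$.
\item[Step 2] Apply $F$ to the index and the working cell.
\item[Step 3] Controlled on the working pointer being $\ket{\tilde x}$, replace $y$ by $y\oplus f_j(s(x))$. Do nothing if the pointer is $\ket\bot$.
\item[Step 4] Repeat Step 2, and then repeat Step 1.
\end{description}

After Step 4 the working cell is blank, but cell $j$ need not be. What remains in it is what makes later answers agree with earlier ones.

\begin{proposition}\label{prop:consistent}
There is a distribution $\mu$ on $\epsilon$-accurate tables, with independent entries and not depending on $\cA$ or the $f_j$, such that answering the $q$ queries by Algorithm 1 implements a channel within distance $Cqe^{-M}$ of $\mathbb E_{s\sim\mu}\,\cA_s$.
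\end{proposition}

\begin{proof}
Call $x$ good for $j$ if $|s(x)-\cos\theta_j|\le\epsilon$. Every $x$ within $1/T$ of $\theta_j$ or $-\theta_j$ modulo $2\pi$ is good. Let $\ket{\gamma_j'}$ be the normalized projection of $\ket{\gamma_j}$ onto the good pointer values. By \eqref{eq:eig} and Proposition \ref{prop:pointer}(3), we have $\|\gamma_j-\gamma_j'\|\le Ce^{-M}$. The rotation $\Gamma_j$ in the plane of these two vectors that takes $\gamma_j$ to $\gamma'_j$ satisfies $\|\Gamma_j-I\|\le Ce^{-M}$. Put $E_j=\Gamma_jF_j$. This operator is used only in the analysis.

Let $O_j$ denote the operation of Step 3, acting on cell $j$ and on $y$. Algorithm 1 implements $\sum_j\proj j\otimes F_jO_jF_j$, where $F_j$ acts on cell $j$. This operator is block diagonal in $j$, so it is within $Ce^{-M}$ of
\[
\sum_j\proj j\otimes E_j^\dagger O_jE_j=E^\dagger OE,\qquad E=\bigotimes_jE_j,\quad O=\sum_j\proj j\otimes O_j .
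\]
The equality holds because, in the $j$-th block, the factors of $E$ on all other cells cancel. Replacing each query by $E^\dagger OE$ changes the circuit by at most $Cqe^{-M}$ in norm.

The operator $E$ commutes with the fixed unitaries of $\cA$, so the factors $E$ and $E^\dagger$ between consecutive queries cancel. The first $E$ prepares $\bigotimes_j\ket{\gamma_j'}$. The last $E^\dagger$ acts only on discarded registers and can be omitted. What remains uses the cells only as controls, in the Fourier basis of the pointers. We may therefore measure all the pointers at the start. The outcomes $x_j$ are independent and good, and given these outcomes every $O$ acts as $O_s$ with $s_j=s(x_j)$. Let $\mu$ be the law of this table.
\end{proof}

The $N$ cells need not be stored. As in \cite{zhandry}, a query changes only one cell in each basis state, so at most $q$ cells are ever non-blank, counting the working cell. We keep the non-blank cells and their indices in a sorted list with $q$ slots. Step 1 is then an involution on the valid configurations, and we extend it by the identity to other bit strings. It has a classical circuit of size polynomial in $q$, $d$, $\log N$ and $\log(BT)$. Hence it has a reversible implementation of polynomial size with clean ancillas \cite{bennett}.

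\subsection{Simulation: sharing the running time among the queries}

A direct implementation of $F$ makes $O(BT)$ calls, because it has to wait for the largest $|m|$. To do better, we let every branch go on to its next operation as soon as it is ready. The time at which a branch finishes would then record its history and spoil the interference. We hide this record by starting at a superposition of times.

Introduce an integer exponent register $\ket\ell$. For a complex number $z$, put
\[
\tau(\ell)=\lfloor|\ell|/T\rfloor+1,\qquad \Lambda(z)=\sum_\ell z^{\tau(\ell)}\proj\ell\otimes G^\ell .
\]
Thus $\Lambda(1)$ is a controlled power of $G$, and the power of $z$ counts its duration in rounds of $T$ steps. Let $V_0,\ldots,V_r$ be unitaries and let $\Pi_{\rm in},\Pi_{\rm out}$ be projectors, none of them depending on $U$. Consider the operator polynomial
\begin{equation}\label{eq:P}
P(z)=\Pi_{\rm out}V_r\Lambda(z)V_{r-1}\cdots V_1\Lambda(z)V_0\Pi_{\rm in}=\sum_{t\ge0}P_tz^t .
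\end{equation}

Fix an integer $D\ge1$. Add a stage register $i\in\mathbb Z_{r+2}$ and a counter $c$, both initially zero. The \emph{length} of stage $0$ is $D$, and that of stage $r+1$ is $4D$. The length of any other stage is $\tau(\ell)$, where $\ell$ is the current content of the exponent register.

\begin{description}
\item[Algorithm 2: Running a circuit on a shared budget]
\item[Step 1] Put $c$ in the uniform superposition over $\{0,\ldots,D-1\}$.
\item[Step 2] Perform the following round $4D$ times.
\begin{description}
\item[Step 2.1] If $1\le i\le r$ and $c<\tau(\ell)$, apply $G^{\operatorname{sgn}(\ell)\min\{T,\,|\ell|-cT\}}$.
\item[Step 2.2] If $c$ is less than the length of the current stage, add $1$ to $c$ modulo that length.
\item[Step 2.3] If $c=0$, apply $V_i$ (with $V_{r+1}=I$) and add $1$ to $i$.
\end{description}
\item[Step 3] Subtract $r+1$ from $i$. Apply to $c$ the inverse of the preparation of the uniform superposition over $\{0,\ldots,4D-1\}$.
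\end{description}

Every step is unitary, and each round makes $O(T)$ calls.

\begin{proposition}\label{prop:budget}
Suppose that $P(1)$ is an isometry on the range of $\Pi_{\rm in}$, and that $\|P(z)\|\le e^\beta$ on the circle $|z|=e^\lambda$, where $\lambda>0$. Suppose that $\eta=\lambda^{-1}e^{\beta-3\lambda D}\le1$. Then a circuit with $O(DT)$ calls maps $\ket\psi\ket{0,0}$ to within $C\sqrt\eta$ of $(P(1)\ket\psi)\ket{0,0}$, for every unit vector $\ket\psi$ in the range of $\Pi_{\rm in}$.
\end{proposition}

\begin{proof}
Let $W$ be the unitary of Algorithm 2. Let $\Pi'_{\rm in}$ and $\Pi'_{\rm out}$ be the two projectors tensored with the projector onto $i=c=0$.

Fix the initial counter value $c_0$, and expand the evolution according to the values $\ell_1,\ldots,\ell_r$ of the exponent register in stages $1,\ldots,r$. This register does not change within a stage. Stage $0$ lasts $D-c_0$ rounds and ends with $V_0$. Stage $i$ lasts $\tau(\ell_i)$ rounds, applies $G^{\ell_i}$ in total, and ends with $V_i$.

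Put $t=\sum_i\tau(\ell_i)$. The branch reaches stage $r+1$ within $4D$ rounds exactly when $3D+c_0-t\ge0$. In that case this number is its final counter value. It is smaller than $4D$, so the branch never leaves stage $r+1$. Branches that do not reach this stage are removed by $\Pi'_{\rm out}$. Steps 1 and 3 contribute the amplitudes $D^{-1/2}$ and $(4D)^{-1/2}$. Summing over $c_0$ and over the branches gives
\[
\Pi'_{\rm out}W\Pi'_{\rm in}=\tfrac12\widetilde P\otimes\proj{0,0},\qquad\widetilde P=\sum_t\omega_tP_t,
\]
where $\omega_t$ is the fraction of $c_0\in\{0,\ldots,D-1\}$ with $t\le3D+c_0$.

We have $0\le\omega_t\le1$, and $\omega_t=1$ for $t\le3D$. Cauchy's estimate gives $\|P_t\|\le e^{\beta-\lambda t}$. Therefore
\[
\|\widetilde P-P(1)\|\le\sum_{t>3D}e^{\beta-\lambda t}\le\eta .
\]

One round of oblivious amplitude amplification \cite{bccks} removes the factor $1/2$. Indeed, expanding the reflections shows that the corresponding block of
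\[
-W(2\Pi'_{\rm in}-I)W^\dagger(2\Pi'_{\rm out}-I)W
\]
is $(3\widetilde P-\widetilde P\widetilde P^\dagger\widetilde P)/2$. This is within $C\eta$ of the isometry $P(1)$. By unitarity, the part of the output outside the range of $\Pi'_{\rm out}$ has norm at most $C\sqrt\eta$.
\end{proof}

\subsection{Simulation: the duration of one reflection}

It remains to write $F$ in the form \eqref{eq:P} so that it grows slowly outside the unit circle. Some care is needed, because after Step 3 of Algorithm 1 the pointer may have most of its weight on large $|m|$. We will let a fresh ancilla decide how long a branch may run, whatever the state of the pointer.

For each block $b$, let $\Lambda_b$ apply $G^m$ when the pointer holds some $m\in J_b$, and act as the identity otherwise. Let $A_b$ be a unitary on the pointer with $w_bA_b\ket\bot=-\sum_{m\in J_b}\alpha_m\ket m$. Add a label $b=\bot$, with $w_\bot=1$, $A_\bot=I$, $\Lambda_\bot=I$ and $|\bot|=0$. Then \eqref{eq:F} becomes
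\[
F=I-\sum_{b,b'}w_bw_{b'}\,\Lambda_bA_b\proj\bot A_{b'}^\dagger\Lambda_{b'}^\dagger .
\]
The projector $\proj\bot$ is the average of the unitaries $I$ and $2\proj\bot-I$. So $F$ is a linear combination of unitaries of total weight $1+(\sum_bw_b)^2$. By Proposition \ref{prop:pointer}(1), there is an absolute odd integer $\kappa$ such that this weight is at most $1/\sin(\pi/2\kappa)$. Adding $I$ and $-I$ with equal weights, we obtain
\begin{equation}\label{eq:lcu}
\sin\Big(\frac\pi{2\kappa}\Big)F=\sum_ap_aS_a,\qquad S_a=\Lambda_{b(a)}Y_a\Lambda_{b'(a)}^\dagger .
\end{equation}
Here $p$ is a probability distribution, and each $Y_a$ is a unitary on the pointer that does not depend on $U$. The terms $\pm I$ have $b=b'=\bot$.

Let $\ket p=\sum_a\sqrt{p_a}\ket a$, $S=\sum_a\proj a\otimes S_a$ and $R=2\proj p-I$. We use the following identity of oblivious amplitude amplification \cite{bccks,gslw}. If $S$ and $F$ are unitary, $\bra pS\ket p=xF$ with $0\le x\le1$, and $\kappa$ is odd, then
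\begin{equation}\label{eq:oaa}
\bra pS(RS^\dagger RS)^{(\kappa-1)/2}\ket p=\cos(\kappa\arccos x)\,F .
\end{equation}
For $x=\sin(\pi/2\kappa)$ the right side is $\pm F$. We absorb the known sign into the circuit.

Each of $S$ and $S^\dagger$ is implemented with two uses of $\Lambda(1)$. To apply $\Lambda_b^{\pm1}$, with $b$ determined by $a$, we compute $\ell=\pm m$ if the pointer holds $m\in J_b$ and $\ell=0$ otherwise, apply $\Lambda(1)$, and uncompute $\ell$. Here $\tau(\ell)\le|b|+1$. Let $F(z)$ be the left side of \eqref{eq:oaa} after every $\Lambda(1)$ in this circuit has been replaced by $\Lambda(z)$.

\begin{proposition}\label{prop:growth}
Let $\lambda=1/(\kappa K)$. Then $\|F(z)\|\le\exp\big(C(\nu+1/K)\big)$ for $|z|=e^\lambda$.
\end{proposition}

\begin{proof}
Put $\tau_a=|b(a)|+|b'(a)|+2$ and $\rho=\sum_ap_ae^{\tau_a/K}$. Proposition \ref{prop:pointer}(2) gives
\[
\sum_ap_a\tau_ae^{\tau_a/K}\le C+C\Big(\sum_b(1+|b|)e^{|b|/K}w_b\Big)^2\le Ce^{2\nu}.
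\]
Using $e^x\le1+xe^x$, we get
\begin{equation}\label{eq:rho}
\rho\le1+Ce^{2\nu}/K\le\exp(2\nu+C/K).
\end{equation}

Let $z_0=z/|z|$. Since $\Lambda(z_0)$ is unitary, $\|F(z_0)\|\le1$. We compare $F(z)$ with $F(z_0)$ by the telescoping inequality
\begin{equation}\label{eq:tele}
\Big\|\prod_kX_k-\prod_kX_k'\Big\|\le\prod_k\rho_k-1\qquad\text{if }\ \|X_k'\|\le1,\ \ \|X_k-X_k'\|\le\rho_k-1 .
\end{equation}
On the branch $a$, the versions of $\Lambda_b^{\pm1}$ at $z$ and at $z_0$ differ by at most $e^{\lambda(|b|+1)}-1$. By \eqref{eq:tele}, the two versions of a product of $g$ factors $S_a^{\pm1}$ differ by at most $e^{g\lambda\tau_a}-1$. After averaging over $a$, they differ by at most
\[
\sum_ap_ae^{g\lambda\tau_a}-1\le\rho^{g/\kappa}-1\qquad(1\le g\le\kappa),
\]
by Jensen's inequality. The average at $z_0$ has norm at most $1$.

Now expand the $\kappa-1$ reflections in \eqref{eq:oaa} as $2\proj p-I$. The absolute values of the coefficients add up to $3^{\kappa-1}$. Since $S$ is diagonal in $a$, each term is a product of averages of the kind just considered, and their lengths $g$ add up to $\kappa$. By \eqref{eq:tele} again, each term changes by at most $\rho-1$ between $z_0$ and $z$. Hence
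\[
\|F(z)\|\le1+3^{\kappa-1}(\rho-1)\le\rho^{\,3^{\kappa-1}} .
\]
Since $\kappa$ is an absolute constant, the claim follows from \eqref{eq:rho}.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Answer the queries of $\cA$ by Algorithm 1, with the cells stored in a list. Implement each of the $2q$ uses of $F$ by \eqref{eq:oaa}, each with its own register $\ket a$. The resulting circuit has the form \eqref{eq:P}. The projector $\Pi_{\rm in}$ says that the list is empty, the working cell is blank, the scratch registers are zero and all registers $\ket a$ are in the state $\ket p$. The projector $\Pi_{\rm out}$ says that all registers $\ket a$ are in the state $\ket p$.

Since \eqref{eq:oaa} is exact, $P(1)$ is the isometry analysed in Proposition \ref{prop:consistent}. Since the registers $\ket a$ are separate, $P(z)$ is a product of contractions and $2q$ factors $F(z)$. By Proposition \ref{prop:growth}, we have $\|P(z)\|\le e^\beta$ on $|z|=e^\lambda$, where
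\[
\beta=Cq(\nu+1/K)=C(M+q/K).
\]
Choose
\[
D=\big\lceil\lambda^{-1}\big(\beta+M+\ln(1/\lambda)\big)\big\rceil=O(q+KM).
\]
Then $\eta\le e^{-M}$ in Proposition \ref{prop:budget}. After the extra registers are discarded, the channel is within $C(qe^{-M}+e^{-M/2})$ of $\mathbb E_{s\sim\mu}\,\cA_s$. This is at most $\delta$ when $C_0$ is large enough.

The number of calls is $O(DT)$. By \eqref{eq:param} and $\log^2(q+1)=O(q)$, we have
\[
D=O\big(q+\log(q+1)\log(1/\delta)\big),
\]
which gives \eqref{eq:main}.

Finally, there are $r=O(q)$ stages. The $V_i$ consist of gates of $\cA$, evaluations of $f_j$, list operations, reversible arithmetic, and fixed unitaries on registers of dimension polynomial in $BT$. Step 2.3 can be carried out by applying every $V_i$ under the appropriate control. There are $O(D)$ rounds, so the number of other gates is polynomial as stated.
\end{proof}

\section{Lower bound for the parallel swap test}\label{sec:lower}

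The algorithm that reads the first $n$ entries of the table, with $f_j(s)=s$, makes $n$ queries. So the following theorem shows that \eqref{eq:main} is optimal up to a constant, simultaneously in $q$, $N$, $\epsilon$ and $\delta$.

The first bound in it is an adversary argument \cite{ambainis-adv}. The second starts from the polynomial method \cite{beals}. We restrict the acceptance probability to a complex disc on which all $n$ angles have the same poles. Sharing the poles keeps the growth of the polynomial small, while a suitable choice of signs makes one of the angles larger by a harmonic sum at each boundary point.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1/32$ and $0<\delta\le1/3$. Suppose that a circuit with $Q$ calls outputs, for every $U$ and with probability at least $1-\delta$, numbers $s_0,\ldots,s_{n-1}$ such that $|s_j-\ip{u_j}{v_j}|\le\epsilon$ for all $j<n$. Then
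\[
Q\ge\frac1\epsilon\max\Big\{\frac n{72},\ \frac{\ln(n+1)\ln(1/\delta)}{64\pi}\Big\}.
\]
This holds even for real states of one qubit.
\end{theorem}

\begin{proof}
For $\vartheta\in\mathbb R^n$, let $U_j$ be the bit flip and let $U_j'$ be the plane rotation by $\vartheta_j$. Then $\ip{u_j}{v_j}=\sin\vartheta_j$. Any further pairs are held fixed. We will use that $|\sin x|>2\epsilon$ whenever $4\epsilon\le|x|\le\pi/2$.

\emph{The first bound.} Let $\vartheta$ be uniform in $\{0,4\epsilon\}^n$, and let $\vartheta^j$ be $\vartheta$ with its $j$-th coordinate switched. Writing $\psi_\vartheta$ for the current state of the circuit, consider
\[
\sum_{j<n}\mathbb E\operatorname{Re}\ip{\psi_\vartheta}{\psi_{\vartheta^j}} .
\]
This quantity starts at $n$. The correct outputs for $\vartheta$ and $\vartheta^j$ are disjoint, so it ends at a value of at most $2n\sqrt{\delta(1-\delta)}\le17n/18$. Let $\Pi_j$ project onto the index $j$. One call changes the quantity by at most
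\[
4\epsilon\sum_j\mathbb E\,\|\Pi_j\psi_\vartheta\|\,\|\Pi_j\psi_{\vartheta^j}\|\le4\epsilon\sum_j\mathbb E\,\|\Pi_j\psi_\vartheta\|^2\le4\epsilon .
\]
Hence $Q\ge n/(72\epsilon)$.

\emph{The second bound.} Let $p(\vartheta)$ be the probability that $|s_j|\le\epsilon$ for all $j$. Then $0\le p\le1$ on $\mathbb R^n$, and
\begin{equation}\label{eq:p}
p(0)\ge1-\delta,\qquad p(\vartheta)\le\delta\quad\text{if }4\epsilon\le|\vartheta_j|\le\pi/2\text{ for some }j .
\end{equation}
Each matrix entry of a call is a linear combination of $1$ and $e^{\pm\ii\vartheta_j}$ for a single $j$. So $p$ is a trigonometric polynomial whose frequency vectors have $\ell_1$-norm at most $2Q$. For $x,y\in\mathbb R^n$, the function $\zeta\mapsto p(x+\zeta y)$ has exponential type at most $2Q\max_j|y_j|$ and is bounded by $1$ on the real line. The Phragm\'en--Lindel\"of theorem gives
\begin{equation}\label{eq:PL}
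|p(x+\ii y)|\le\exp\big(2Q\max_j|y_j|\big).
\end{equation}

Put $H_n=\sum_{k=1}^n1/k$ and $\sigma=2\pi\epsilon/H_n$. For $k,j\in\mathbb Z_{2n}$ and $|z|<1$, define
\[
\Phi_k(z)=\frac{e^{\ii\pi k/n}+z}{e^{\ii\pi k/n}-z},\qquad
\Theta_j(z)=\frac{\ii\sigma}n\sum_{r=0}^{n-1}\big(\Phi_{j-r}(z)-\Phi_{j-r+n}(z)\big).
\]
We have $\Phi_k(0)=1$. The real part of $\Phi_k$ is positive in the disc, and it vanishes on the circle away from the pole. Each $\Phi_k$ occurs exactly once in $\Theta_j$. Therefore
\[
\Theta_j(0)=0,\qquad\Theta_{j+n}=-\Theta_j,\qquad|\operatorname{Im}\Theta_j(z)|\le\frac\sigma n\sum_k\operatorname{Re}\Phi_k(z).
\]
By \eqref{eq:PL}, the analytic function
\[
g(z)=p\big(\Theta_0(z),\ldots,\Theta_{n-1}(z)\big)\exp\Big(-\frac{2Q\sigma}n\sum_k\Phi_k(z)\Big)
\]
satisfies $|g|\le1$ in the disc, and $g(0)\ge(1-\delta)e^{-4Q\sigma}$. Away from the $2n$ poles it extends continuously to the circle. There all the $\Theta_j$ are real and the exponential factor has modulus $1$.

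Let $z=e^{\ii\pi(j+t)/n}$, where $j\in\mathbb Z_{2n}$ and $1/4\le t\le3/4$. These points make up half of the circle. With $u=\pi(r+t)/n$ we have $\Phi_{j-r}(z)=\ii\cot(u/2)$ and $\Phi_{j-r+n}(z)=-\ii\tan(u/2)$. Hence
\[
|\Theta_j(z)|=\frac{2\sigma}n\sum_{r=0}^{n-1}\frac1{\sin(\pi(r+t)/n)} .
\]
For $0<x<1$ we have $\frac1{\pi x}\le\frac1{\sin\pi x}\le\frac1{2x}+\frac1{2(1-x)}$. It follows that
\[
4\epsilon=\frac{2\sigma}\pi H_n\le|\Theta_j(z)|\le2\sigma\sum_{r=0}^{n-1}\frac1{r+1/4}\le8\sigma H_n=16\pi\epsilon\le\frac\pi2 .
\]
Up to sign, $\Theta_j$ is one of the arguments of $p$. So \eqref{eq:p} gives $|g|\le\delta$ on half of the circle.

The function $\ln|g|$ is subharmonic and nonpositive. Applying the mean value inequality on circles of radius tending to $1$, together with Fatou's lemma, we get $|g(0)|\le\delta^{1/2}$. Since $1-\delta\ge\delta^{3/8}$ for $\delta\le1/3$, this yields
\[
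4Q\sigma\ge\ln\frac{1-\delta}{\sqrt\delta}\ge\frac18\ln\frac1\delta .
\]
Substituting the value of $\sigma$ and using $H_n\ge\ln(n+1)$ completes the proof.
\end{proof}

\section{Applications to neural networks}\label{sec:app}

\subsection{Reading the outputs of a multilayer perceptron}

Consider a multilayer perceptron of any depth with $n$ non-input neurons. A neuron with weight vector $\mathbf w$ outputs $\varphi(\mathbf w\cdot\mathbf y)$, where $\mathbf y$ is the output of the preceding layer. The activation $\varphi$ is arbitrary and has finitely many output digits; it may be Rosenblatt's threshold function. The input and the norms $\|\mathbf w\|$ are known. The states $\ket w$ can be prepared under the control of the label of the neuron.

Following the approach of \cite{allcock}, call a forward pass \emph{$\epsilon$-accurate} if every neuron outputs $\varphi(t)$ for some $t$ with $|t-\mathbf w\cdot\mathbf y|\le\epsilon\|\mathbf w\|\|\mathbf y\|$. Here $\mathbf y$ is the vector that was actually computed for the preceding layer. Estimating the inner products separately and taking a union bound uses $O(n\log(n/\delta)/\epsilon)$ preparations.

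\begin{corollary}
An $\epsilon$-accurate forward pass can be computed with probability at least $1-\delta$ from $O\big((n+\log(n+1)\log(1/\delta))/\epsilon\big)$ preparations of weight states or their inverses. For $\epsilon\le1/32$ and $\delta\le1/3$, this is optimal in the worst case.
\end{corollary}

\begin{proof}
Index the pairs of states by a neuron together with the binary description of a nonzero vector $\mathbf y$. The corresponding pair is $\ket w,\ket y$. The state $\ket y$ is prepared from the index, so a call to $U$ uses one preparation of a weight state. The forward pass is an adaptive algorithm with at most $n$ queries, and it is $\epsilon$-accurate on every $\epsilon$-accurate table. Apply Theorem \ref{thm:main}, whose bound does not grow with the size of the table. The lower bound is Theorem \ref{thm:lower}, applied to a single layer with input $(0,1)$ whose neurons output their estimates.
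\end{proof}

\subsection{Searching a layer and a Hopfield network}

The next two examples use queries in superposition. D\"urr et al.\ \cite{dhhm} showed that, with bounded error, the $k$ largest entries of a table of size $N$ can be found with $O(\sqrt{kN})$ queries. They also showed that a maximum spanning tree on $N$ vertices can be found with $O(N^{3/2})$ queries to the matrix of edge weights. Recall that under Hebb's rule for $\pm1$ patterns, the weight between neurons $i\ne j$ of a Hopfield network is $\ip{v_i}{v_j}$, where $\ket{v_i}$ is the state of the $i$-th column of the pattern matrix \cite{shao}.

\begin{corollary}
Let all states be real. Each of the following tasks can be solved with probability at least $2/3$.
\begin{enumerate}
\item[(1)] Given an input state $\ket x$ and weight states $\ket{w_0},\ldots,\ket{w_{N-1}}$, find a set $J$ of $k$ neurons such that $\ip{w_j}x\ge\ip{w_l}x-2\epsilon$ for all $j\in J$ and $l\notin J$, using $O(\sqrt{kN}/\epsilon)$ calls.
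\item[(2)] Find a spanning tree of a Hopfield network with $N$ neurons whose total Hebb weight is within $2(N-1)\epsilon$ of the maximum, using $O(N^{3/2}/\epsilon)$ calls.
\end{enumerate}
\end{corollary}

\begin{proof}
Repeat the algorithms of \cite{dhhm} a constant number of times and keep the best answer, so that they succeed with probability at least $9/10$. An exact solution for any $\epsilon$-accurate table has the stated property. Apply Theorem \ref{thm:main} with $\delta=1/10$.
\end{proof}

For inner products, part (1) removes the logarithmic factors from the bound that follows from \cite{gjw}. Neither part needs a new analysis of the outer algorithm.

\section{Conclusions}

We have shown that the parallel swap test can be used as an ordinary oracle for an accurate table, with no promise on the inner products and no condition on the functions. The number of state preparations needed for $q$ queries is $\Theta\big((n+\log(n+1)\log(1/\delta))/\epsilon\big)$, where $n=\min\{q,N\}$. In particular, the price of $O(1/\epsilon)$ preparations per use proposed in \cite{shao} can be attained on average over the queries, with a total error that is almost exponentially small in $q$.

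The optimality concerns state preparations only. The number of other gates is polynomial, the simulation stores up to $q$ cells, and we have made no attempt to reduce the constants. It remains open how much of this memory is necessary, and whether the same number of calls can be reached with a nearly linear number of gates.

\begin{thebibliography}{99}

\bibitem{allcock} J. Allcock, C.-Y. Hsieh, I. Kerenidis and S. Zhang, Quantum algorithms for feedforward neural networks, arXiv:1812.03089.

\bibitem{ambainis-adv} A. Ambainis, Quantum lower bounds by quantum arguments, \emph{J. Comput. Syst. Sci.} 64 (2002) 750.

\bibitem{ambainis-vt} A. Ambainis, Variable time amplitude amplification and a faster quantum algorithm for solving systems of linear equations, arXiv:1010.4458.

\bibitem{an} D. An, D. Dong, C. Shao, Y. Zhang and C. Zhao, Transducer-based linear combination of unitaries: theory and applications, arXiv:2609.40073.

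\bibitem{beals} R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, Quantum lower bounds by polynomials, \emph{J. ACM} 48 (2001) 778.

\bibitem{bj} A. Belovs and S. Jeffery, Space-efficient quantum error reduction without log factors, arXiv:2502.09249.

\bibitem{bjy} A. Belovs, S. Jeffery and D. Yolcu, Taming quantum time complexity, \emph{Quantum} 8 (2024) 1444.

\bibitem{by} A. Belovs and D. Yolcu, One-way ticket to Las Vegas and the quantum adversary, arXiv:2301.02003.

\bibitem{bennett} C. H. Bennett, Logical reversibility of computation, \emph{IBM J. Res. Dev.} 17 (1973) 525.

\bibitem{bccks} D. W. Berry, A. M. Childs, R. Cleve, R. Kothari and R. D. Somma, Simulating Hamiltonian dynamics with a truncated Taylor series, \emph{Phys. Rev. Lett.} 114 (2015) 090502.

\bibitem{bhmt} G. Brassard, P. H{\o}yer, M. Mosca and A. Tapp, Quantum amplitude amplification and estimation, \emph{Contemp. Math.} 305 (2002) 53.

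\bibitem{bcww} H. Buhrman, R. Cleve, J. Watrous and R. de Wolf, Quantum fingerprinting, \emph{Phys. Rev. Lett.} 87 (2001) 167902.

\bibitem{bnrw} H. Buhrman, I. Newman, H. R\"ohrig and R. de Wolf, Robust polynomials and quantum algorithms, \emph{Theory Comput. Syst.} 40 (2007) 379.

\bibitem{cmsz} J. Czajkowski, C. Majenz, C. Schaffner and S. Zur, Quantum lazy sampling and game-playing proofs for quantum indifferentiability, arXiv:1904.11477.

\bibitem{dhhm} C. D\"urr, M. Heiligman, P. H{\o}yer and M. Mhalla, Quantum query complexity of some graph problems, \emph{SIAM J. Comput.} 35 (2006) 1310.

\bibitem{gjw} M. Gao, Z. Ji and Q. Wang, Quantum approximate $k$-minimum finding, arXiv:2412.16586.

\bibitem{gslw} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe, Quantum singular value transformation and beyond, \emph{Proc. STOC} (2019) 193.

\bibitem{guo} N. Guo, K. Mitarai and K. Fujii, Nonlinear transformation of complex amplitudes via quantum singular value transformation, arXiv:2107.10764.

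\bibitem{ingham} A. E. Ingham, A note on Fourier transforms, \emph{J. London Math. Soc.} 9 (1934) 29.

\bibitem{jsww} S. Jeffery, R. D. Somma, F. Witteveen and R. de Wolf, Optimal ground-state preparation with a guiding state, arXiv:2609.38091.

\bibitem{mande} N. S. Mande and R. de Wolf, Tight bounds for quantum phase estimation and related problems, arXiv:2305.04908.

\bibitem{patel} D. Patel, S. J. S. Tan, Y. Suba\c{s}{\i} and A. T. Sornborger, Optimal coherent quantum phase estimation via tapering, arXiv:2403.18927.

\bibitem{rall} P. Rall, Faster coherent quantum algorithms for phase, energy, and amplitude estimation, \emph{Quantum} 5 (2021) 566.

\bibitem{rattew} A. G. Rattew, P.-W. Huang, N. Guo, L. Pira and P. Rebentrost, Accelerating inference for multilayer neural networks with quantum computers, arXiv:2510.07195.

\bibitem{shao} C. Shao, A quantum model for multilayer perceptron, arXiv:1808.10561.

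\bibitem{tashma} A. Ta-Shma, Inverting well conditioned matrices in quantum logspace, \emph{Proc. STOC} (2013) 881.

\bibitem{wiebe} N. Wiebe, A. Kapoor and K. M. Svore, Quantum algorithms for nearest-neighbor methods for supervised and unsupervised learning, arXiv:1401.2142.

\bibitem{zhandry} M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, \emph{Proc. CRYPTO} (2019) 239.

\end{thebibliography}

\end{document}
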